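# Meta-Generalization with a Trained Hidden Layer: The Per-Task Rank Replaces the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2021) bounded the meta-generalization gap of a two-layer network whose features have rank at most $r$ on each task and whose heads obey a covariance constraint motivated by MetaMix. Their proof holds the hidden layer fixed, although this is the layer that meta-training learns. We prove a bound that is uniform over trained hidden layers of Frobenius norm at most $F$, of any width and input dimension. With $n$ tasks, training the layer costs $\tilde O(F\sqrt{r/n})$ for every stable inner loop, including exact least squares, and $\tilde O(F/\sqrt n)$ for a bounded number of gradient steps. Different tasks may use unrelated feature subspaces. Both rates are optimal up to logarithms for their classes of inner loops. Some polynomial dependence on $r$ is necessary even for least squares, so the original bound does not extend unchanged to a trained layer. For a fixed layer, we remove one of its four terms and simplify the others.

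## 1 Introduction

A meta-learner fits shared parameters on finitely many tasks, and it can overfit those tasks. To explain why the task augmentation MetaMix reduces this risk, Yao et al. (2021) studied networks $\phi^\top\sigma(Wx)$ in which $W$ is shared and only the head $\phi$ is adapted. Let $\Sigma_{\mathcal T}$ be the second moment matrix of $\sigma(Wx)$ on task $\mathcal T$. They assume bounded data and heads, $\operatorname{rank}\Sigma_{\mathcal T}\le r$, and $\phi^\top\Sigma_{\mathcal T}\phi\le\gamma$. For $n$ tasks with $K$ examples each, their Theorem 1 gives, with probability $1-\delta$,

$$
|\hat{\mathcal R}-\mathcal R|\lesssim\sqrt{\frac{\gamma(r+B)}K}+\sqrt{\frac{\log(n/\delta)}K}+\sqrt{\frac{\gamma B+1}n}+\sqrt{\frac{\log(1/\delta)}n},\tag{1}
$$

where $B$ bounds the norm of the whitened feature mean.

The proof of (1) takes no supremum over $W$, so it does not cover the layer returned by meta-training. The general bound for trained representations of Maurer, Pontil and Romera-Paredes (2016) does cover it. However, that bound costs $F\sqrt{p/n}$ for $p$ ReLU neurons with $\|W\|_F\le F$.

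For a single network, the width is removed by reducing the analysis to one neuron. Here that reduction is unavailable. Each task chooses its own head, so its loss depends nonlinearly on the whole set of functions that the layer offers.

We show that the per-task rank already assumed in (1) removes the width. Our contributions are as follows.

1. We prove a version of (1) for trained layers, with $F\sqrt{r/n}$ in place of $F\sqrt{p/n}$, up to logarithms. The rank of the features pooled over tasks is unrestricted. For least squares we also obtain a fast rate.
2. We remove $B$ and the term $\sqrt{\log(n/\delta)/K}$ from (1).
3. We prove matching lower bounds. We also show that least squares needs a power of $r$ in the cross-task term, whereas a bounded number of gradient steps does not.

## 2 Preliminaries

A task $\mathcal T$ is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Tasks $\mathcal T_1,\dots,\mathcal T_n$, $n\ge2$, are drawn independently from an environment. Each supplies a sample $Z_i$ of $K$ independent examples, which is the union of its support and query sets.

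The shared parameter is $\theta=(W,\phi_0)$, where $\phi_0$ is the initial head and $W$ has any finite number of rows. The features are $h(x)=\sigma(Wx)$. The activation $\sigma$ acts coordinatewise, is 1-Lipschitz, and has $\sigma(0)=0$. An inner loop maps $(\theta,Z)$ to a head $\phi$. Write

$$
g_\theta(Z)=\frac1K\sum_{j=1}^K(\phi^\top h(x_j)-y_j)^2
$$

for the training loss of this head. The empirical and population meta-risks are

$$
\hat{\mathcal R}(\theta)=\frac1n\sum_{i=1}^ng_\theta(Z_i),\qquad
\mathcal R(\theta)=\mathbb E_{\mathcal T}\,\mathbb E_{Z\sim\mathcal T^K}\,\mathbb E_{(x,y)\sim\mathcal T}(\phi^\top h(x)-y)^2 .
$$

Fix an inner loop, $F\ge1$, an integer $r\ge1$ and $\gamma>0$. Let $\Theta$ consist of all $\theta$ with $\|W\|_F\le F$ and $\|\phi_0\|\le1$ such that, for every task of the environment and every sample from its support,

$$
\|h(x_j)\|\le1,\qquad\|\phi\|\le1,\qquad\operatorname{rank}\Sigma_{\mathcal T}\le r,\qquad\phi^\top\Sigma_{\mathcal T}\phi\le\gamma.\tag{2}
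$$

These are the conditions behind (1), with the bounds normalized to one. We also allow the *empirical constraint*, in which the last condition is replaced by $\frac1K\sum_j(\phi^\top h(x_j))^2\le\gamma$. This is the quantity in the regularizer derived by Yao et al.

By continuity, $h$ maps the support of a task into the range of $\Sigma_{\mathcal T}$. The features of each sample therefore span at most $r$ dimensions, simultaneously for all $\theta\in\Theta$.

Throughout, $C$ and $c$ are positive absolute constants, the $\xi$'s are independent uniform signs, and suprema are assumed measurable.

## 3 Stable Inner Loops

An unrestricted inner loop could read a list of the training tasks from the digits of one weight. A bound that is uniform in $W$ therefore needs a continuity condition. For a sample $Z$, put

$$
\mathbf f_\phi=K^{-1/2}(\phi^\top h(x_j))_{j\le K},\qquad\mathbf y=K^{-1/2}(y_j)_{j\le K},
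$$

$$
E_\theta(Z)=\{(\mathbf f_\phi,\phi^\top\phi_0):\|\phi\|\le1\}\subset\mathbb R^{K+1}.
$$

This ellipsoid records all the predictions available on $Z$. Let $d_Z(\theta,\theta')$ be the Hausdorff distance between $E_\theta(Z)$ and $E_{\theta'}(Z)$. It is defined even when the two widths differ.

**Definition 1 (Stability).** An inner loop is $\Lambda$-stable if

$$
|g_\theta(Z)-g_{\theta'}(Z)|\le\Lambda\,d_Z(\theta,\theta')
$$

for all $\theta,\theta'\in\Theta$ and all samples $Z$ from the tasks of the environment.

**Gradient steps.** Start at $\phi_0$ and take $t$ steps of size $\mu\le1$ on $\frac12(\mathbf f_\phi-\mathbf y)^\top Q(\mathbf f_\phi-\mathbf y)$, for a fixed $0\preceq Q\preceq I$. Write $\tau=t\mu$. A coordinate projection $Q$ gives adaptation on the support set. The symmetric MetaMix loss, averaged over the mixing, corresponds exactly to

$$
Q=aI+(1-a)\mathbf 1\mathbf 1^\top/K,\qquad a=\mathbb E[\lambda^2+(1-\lambda)^2],
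$$

where $\lambda$ is the mixing weight.

**Least squares.** Minimize $\|\mathbf f_\phi-\mathbf y\|^2$ subject to $\|\phi\|\le1$ and the empirical constraint. For this loop, $\Theta$ is always defined with the empirical constraint.

**Lemma 1.** *Gradient steps are $24(1+\tau)^2$-stable. For least squares, $\sqrt{g_\theta(Z)}$ is 2-Lipschitz with respect to $d_Z$, and the loop is 4-stable.*

The proof is in Appendix A.

## 4 Theoretic Analysis

**Analysis of the trained layer.** The main step is to approximate the ellipsoids of all tasks at once.

**Lemma 2.** *Fix samples $Z_1,\dots,Z_N$, $N\ge2$, with inputs in the unit ball. Consider any nonempty family of parameters with $\|W\|_F\le F$ and $\|\phi_0\|\le1$ whose features span at most $r$ dimensions on each $Z_i$. For every integer $J\ge1$, the family has a cover in $\max_id_{Z_i}$ with*

$$
\text{radius}\le CFJ2^{-J},\qquad\log(\text{size})\le C4^JJ(rJ+\log N)\log N.\tag{3}
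$$

*Consequently, if each $a_i(\theta)$ is 1-Lipschitz with respect to $d_{Z_i}$, then*

$$
\mathbb E\sup_\theta\sum_{i=1}^N\xi_ia_i(\theta)\le CF\sqrt{rN}\log^{7/2}N.\tag{4}
$$

The cover describes a layer by many coarsely rounded neurons and a few finely rounded ones. It never describes the $N$ task subspaces. We then have the following theorem.

**Theorem 1.** *With probability at least $1-\delta$,*

$$
|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|\le8\sqrt{\frac{\gamma r}K}+\Delta+3\sqrt{\frac{\log(2/\delta)}n}\tag{5}
$$

*in each of the following cases.*

*(a) For one fixed $\theta\in\Theta$ and any inner loop, which may also depend on the task, $\Delta=0$.*

*(b) For any $\Lambda$-stable inner loop, simultaneously for all $\theta\in\Theta$,*

$$
\Delta=C\Lambda F\sqrt{r/n}\,\log^{7/2}n.
$$

*(c) For gradient steps, simultaneously for all $\theta\in\Theta$,*

$$
\Delta=C(1+\tau)^2F\log^{7/2}(nK)/\sqrt n.
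$$

*If $\sigma$ is positively homogeneous, one may instead take $\Delta=C(1+\tau)^2F^2/\sqrt n$ in (c).*

*Under the empirical constraint, the same statements hold with $32r/K$ added to (5).*

Part (a) is the setting of (1), and implies (1). Parts (b) and (c) apply to any member of $\Theta$ returned by the outer loop, whichever augmentation it uses. For ReLU with bounded $F$ and $\tau$, part (c) improves on (1) even though $W$ is trained.

Both rates improve when the training loss is small.

**Corollary 1.** *For least squares, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
\mathcal R(\theta)\le4\hat{\mathcal R}(\theta)+\frac{72r}K+C\,\frac{F^2r\log^{10}n+\log(2/\delta)}n.
$$

**Analysis of optimality.** Write $\mathrm{Gap}=\mathbb E\sup_{\theta\in\Theta}(\mathcal R(\theta)-\hat{\mathcal R}(\theta))$.

**Theorem 2.** *Let $\sigma$ be the ReLU. Each statement below holds for some environment, which may depend on the parameters.*

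*(a) If $K\ge r$ and $\gamma\le\min\{1/r,F^2/r^2\}$, some inner loop has $\mathrm{Gap}\ge\sqrt{\gamma r/K}$. One fixed $\theta$ suffices.*

*(b) If $r\ge9$, $n\ge F^2r^3$, $K\ge Cr\log r$ and $\gamma\ge F^2r/n$, some 16-stable inner loop has $\mathrm{Gap}\ge cF\sqrt{r/n}$.*

*(c) If $\tau\le1/2$, $n\ge F^2$ and $\gamma\ge F^2/n$, gradient steps have $\mathrm{Gap}\ge F/(4\sqrt n)$, for every $K$.*

*(d) If $F=1$, $r\ge2^{260}$, $n\ge r^{14}$ and $\gamma\ge r/n$, least squares has $\mathrm{Gap}\ge r^{1/520}/(150\sqrt n)$, for every $K$.*

Parts (a)–(c) match the corresponding parts of Theorem 1 up to logarithms. They also show that a small $\gamma$ reduces the within-task term but, over the stated ranges, not the cost of training $W$.

The exponent in (d) is small, and we have not optimized it. Its positivity has two consequences.

- Take $\gamma=1$ and $K\to\infty$. One can always take $B=1$, so (1) would give a gap of $O(n^{-1/2})$. Thus (1), with constants depending only on the norm bounds, cannot hold uniformly in $W$.
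- Take $r=\lfloor n^{1/14}\rfloor$. Without a bound on the rank, the worst-case gap of least squares is polynomially larger than $n^{-1/2}$, even for $\|W\|_F\le1$.

The Frobenius norm cannot be replaced by the spectral norm (Appendix C.3). Full proofs are in Appendices B and C.

## 5 Discussion with Related Works

The model and the covariance constraint are from Yao et al. (2021), who build on Zhang et al. (2021). Yao, Zhang and Finn (2022) prove an analogue of (1) for task interpolation and the logistic loss. It uses the rank of the pooled features, keeps the hidden representation fixed, and retains the term $\sqrt{\log(n/\delta)/K}$. As in those generalization theorems, the value of $\gamma$ is a hypothesis here. We do not prove that augmentation makes it small.

Bounds for trained representations go back to Baxter (2000). The closest general result is that of Maurer, Pontil and Romera-Paredes (2016). It depends on the Gaussian average of the representation class, which grows as the square root of the width even when $r=1$. Maurer (2009) obtains dimension-free bounds for linear features and ridge regression.Tripuraneni, Jordan and Jin (2020) and Du et al. (2021) obtain rates that improve with $nK$. They use realizability and assumptions relating the source tasks to the target, neither of which we make. Aliakbarpour et al. (2024) study halfspaces over linear representations with few examples per task, with dimension-dependent task complexity.

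For one network with one head, a Frobenius bound already removes the width (Neyshabur et al., 2015; Vardi et al., 2022). Theorem 2(d) shows that the resulting $\tilde O(n^{-1/2})$ rate does not survive task-specific least-squares heads.

Several ingredients are borrowed.

- The separation of within-task bias from cross-task fluctuation follows Maurer (2005). With it, Theorem 1(a) needs only standard tools. The logarithm-free bound in Theorem 1(c) follows the Gram-matrix approach of Maurer (2009).
- The empirical constraint is handled with offset complexities (Liang et al., 2015).
- Lemma 2 combines Maurey's sampling argument with multilevel Monte Carlo (Giles, 2008). Daniely and Granot (2019) use related multiscale descriptions of networks.
- The parity identity in Appendix C.4 is the two-ball decoding idea from simultaneous communication and private information retrieval (Ambainis and Lokam, 2000; Beimel et al., 2000).

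To our knowledge, Lemma 2, its consequences, and Theorem 2(b) and (d) are new.

## 6 Conclusion

A rank condition on each task separately gives a nearly parametric meta-generalization rate for trained, Frobenius-bounded layers of unlimited width. The cost of training is $\tilde\Theta(F\sqrt{r/n})$ over stable inner loops and $\tilde\Theta(F/\sqrt n)$ for short gradient adaptation. The loop attaining $\sqrt r$ is constructed for that purpose. For least squares itself, we have only placed the exponent of $r$ between $1/520$ and $1/2$.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. arXiv:2312.13978.
- Ambainis, Lokam (2000). Improved upper bounds on the simultaneous messages complexity of the generalized addressing function. LATIN.
- Baxter (2000). A model of inductive bias learning. JAIR.
- Beimel, Ishai, Malkin (2000). Reducing the servers' computation in private information retrieval. CRYPTO.
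- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math.
- Daniely, Granot (2019). Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. arXiv:2002.09434.
- Giles (2008). Multilevel Monte Carlo path simulation. Operations Research.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.*
- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. COLT.
- Maurer (2005). Algorithmic stability and meta-learning. JMLR.
- Maurer (2009). Transfer bounds for linear feature learning. Machine Learning.
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. ALT.
- Maurer, Pontil, Romera-Paredes (2016). The benefit of multitask representation learning. arXiv:1505.06279.
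- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. JMLR.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. arXiv:1503.00036.
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. NeurIPS.
- Tripuraneni, Jordan, Jin (2020). On the theory of transfer learning: the importance of task diversity. NeurIPS.
- Vardi, Shamir, Srebro (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
- Yao, Huang, Zhang, Wei, Tian, Zou, Huang, Li (2021). Improving generalization in meta-learning via task augmentation. arXiv:2007.13040.
- Yao, Zhang, Finn (2022). Meta-learning with fewer tasks through task interpolation. arXiv:2106.02695.
- Zhang, Deng, Kawaguchi, Ghorbani, Zou (2021). How does mixup help with robustness and generalization? arXiv:2010.04819.

## Appendix A. Stability of Different Inner Loops (Detailed Proof)

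Let $\mathbf G=(h(x_j)^\top h(x_{j'})/K)_{j,j'}$ and $\mathbf f_0=\mathbf f_{\phi_0}$. The support function of $E_\theta(Z)$ is $(\alpha^\top\bar{\mathbf G}\alpha)^{1/2}$, where

$$
\bar{\mathbf G}=\begin{pmatrix}\mathbf G&\mathbf f_0\\\mathbf f_0^\top&\|\phi_0\|^2\end{pmatrix},\qquad\operatorname{tr}\bar{\mathbf G}\le2.
$$

The Hausdorff distance of two compact convex sets equals the largest difference of their support functions on the unit ball. Hence $\|\bar{\mathbf G}-\bar{\mathbf G}'\|_{\rm op}\le2\sqrt2\,d_Z(\theta,\theta')$. In particular,

$$
\max\{\|\mathbf G-\mathbf G'\|_{\rm op},\ \|\mathbf f_0-\mathbf f_0'\|\}\le3d_Z(\theta,\theta').\tag{6}
$$

**Proof of Lemma 1.** Let $\mathbf f_s$ be the prediction vector after $s$ gradient steps, and put $u_s=Q^{1/2}(\mathbf f_s-\mathbf y)$. Then

$$
u_{s+1}=(I-\mu Q^{1/2}\mathbf GQ^{1/2})u_s,\qquad
\mathbf f_t=\mathbf f_0-\mu\mathbf GQ^{1/2}\sum_{s<t}u_s.
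$$

The matrix in the first recursion is a contraction. Thus $\|u_s\|\le2$ and

$$
\|u_s-u_s'\|\le\|\mathbf f_0-\mathbf f_0'\|+2s\mu\|\mathbf G-\mathbf G'\|_{\rm op}.
$$

Substitute this into the second identity. Since the loss is 4-Lipschitz on prediction vectors of norm at most one,

$$
|g_\theta(Z)-g_{\theta'}(Z)|\le4(1+\tau)^2\big(\|\mathbf f_0-\mathbf f_0'\|+\|\mathbf G-\mathbf G'\|_{\rm op}\big).\tag{7}
$$

Now apply (6).

For least squares, let $\mathbf f$ be feasible for $\theta$. Some head in the unit ball for $\theta'$ gives predictions within $d_Z$ of $\mathbf f$. Shrinking that head until the empirical constraint holds moves its predictions by at most $d_Z$ more. By symmetry, $|\sqrt{g_\theta}-\sqrt{g_{\theta'}}|\le2d_Z$. The zero head is feasible, so both losses are at most one, and the loop is 4-stable. ∎

## Appendix B. Detailed Proof of Generalization Analysis

We use symmetrization, the bounded differences inequality, Massart's finite class bound, and the following published results.

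**(T1) Contraction** (Meir and Zhang, 2003). If $|a_k(u)-a_k(u')|\le|b_k(u)-b_k(u')|$ for all $k,u,u'$, then for any offset $o$,

$$
\mathbb E\sup_u\Big[o(u)+\sum_k\xi_ka_k(u)\Big]\le\mathbb E\sup_u\Big[o(u)+\sum_k\xi_kb_k(u)\Big].
$$

**(T2) Vector contraction** (Maurer, 2016). If $|a_k(u)-a_k(u')|\le\|b_k(u)-b_k(u')\|_2$ for vector-valued $b_k$, then

$$
\mathbb E\sup_u\sum_k\xi_ka_k(u)\le\sqrt2\,\mathbb E\sup_u\sum_{k,l}\xi_{kl}b_{kl}(u).
$$

**(T3) Talagrand's inequality** (Bousquet, 2002). Consider a separable class of functions bounded by $b$, with second moments at most $v$, and $m$ independent identically distributed observations. Put $Y=\sup_f(\hat{\mathbb E}-\mathbb E)f$. With probability at least $1-e^{-\ell}$,

$$
Y\le C\big(\mathbb EY+\sqrt{v\ell/m}+b\ell/m\big).
$$

**(T4) Dual Sudakov inequality** (Ledoux and Talagrand, 1991). For a seminorm $\|\cdot\|_*$ on $\mathbb R^d$, the Euclidean unit ball has an $\eta$-net of log-size at most $C(\mathbb E\|G\|_*)^2/\eta^2$, where $G$ is standard Gaussian.

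**(T5) Optimistic rates** (Srebro et al., 2010, Theorem 1). Let $\mathcal U$ be a class of $[0,1]$-valued functions, and put

$$
\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\xi_iu(z_i)\Big|.
$$

With probability at least $1-\delta$, every $u\in\mathcal U$ satisfies

$$
\mathbb Eu^2\le2\hat{\mathbb E}u^2+C\big(\mathfrak R_n^2\log^3n+\log(2/\delta)/n\big).
$$

### B.1 Proof of Lemma 2

**Step 1: a layer as a distribution over atoms.** An *atom* is a tuple $v=(v_1,\dots,v_N)$ with

$$
v_i=\big(K^{-1/2}(\varrho(w^\top x_{ij}))_{j\le K},\ b\big),
$$

where $\|w\|^2+b^2\le1$ and $\varrho$ is 1-Lipschitz on $[-1,1]$ with $\varrho(0)=0$. Every $v_i$ has norm at most one.

Put $\|w\|_i^2=K^{-1}\sum_j(w^\top x_{ij})^2$. Each $\|G\|_i$ is a 1-Lipschitz function of $G$ with mean at most one, so $\mathbb E\max_i\|G\|_i\le1+\sqrt{2\log N}$. Also,

$$
\|v_i-v_i'\|\le\|w-w'\|_i+\|\varrho-\varrho'\|_\infty+|b-b'|.
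$$

The functions $\varrho$ have uniform $\eta$-nets of log-size $C/\eta$. By (T4), for $\eta\le1$ the atoms have an $\eta$-net in $\max_i\|v_i\|$ of log-size at most $C\eta^{-2}\log N$.

Set $\eta_j=2^{-j}$. Fix these nets and rounding maps $v\mapsto v^{(j)}$ with error at most $\eta_j$, taking $v^{(0)}=0$.

Let $\bar F^2=F^2+1$. Given $\theta$, let $w_k$ be the rows of $W$ and put $c_k^2=\|w_k\|^2+\phi_{0k}^2$. When $c_k>0$, neuron $k$ gives the atom with

$$
w=w_k/c_k,\qquad b=\phi_{0k}/c_k,\qquad\varrho(z)=\sigma(c_kz)/c_k.
$$

Let $\pi$ give this atom mass $c_k^2/\bar F^2$, and put the remaining mass on the zero atom. The support function of $E_\theta(Z_i)$ is then $\bar Fs_{\theta,i}$, where

$$
s_{\theta,i}(\alpha)=\big(\mathbb E_\pi\langle\alpha,v_i\rangle^2\big)^{1/2}.
$$

For each $i$, the vectors $v_i$ in the support of $\pi$ span a space $V_i$ of dimension at most $r+1$.

**Step 2: the description.** Set

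$$
\varepsilon=2^{-J},\qquad\ell=\lceil C(rJ+\log N)\rceil,\qquad m_j=\ell\,4^{J-j}.
$$

For each $j=1,\dots,J$, draw $m_j$ independent atoms from $\pi$, and record $(v^{(j-1)},v^{(j)})$ for each of them. The logarithm of the number of possible records is at most

$$
C\sum_{j=1}^Jm_j4^j\log N=CJ\ell\,4^J\log N,
$$

which is the size claimed in (3).

Fix $i$ and omit it from the notation. Define $\psi_j(z)=(|z|-\eta_j)_+^2$. If $|e|\le\eta_j$, then

$$
(|z|-2\eta_j)_+\le(|z+e|-\eta_j)_+\le|z|.
$$

It follows that

$$
0\le z^2-\psi_j(z+e)\le4\eta_j|z|,\qquad|\psi_j'(z+e)|\le2|z|.\tag{8}
$$

Thus, after thresholding, rounding errors have no effect in directions where the true neuron vanishes.

For a scale $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, let $[\,\cdot\,]_j$ denote clipping to $[-b_j,b_j]$, where $b_j=\eta_j^2s/\varepsilon$. Let $\hat{\mathbb E}_j$ be the average over the atoms drawn at level $j$. Define

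$$
\hat q_s(\alpha)=\sum_{j=1}^J\hat{\mathbb E}_j\big[\psi_j(\langle\alpha,v^{(j)}\rangle)-\psi_{j-1}(\langle\alpha,v^{(j-1)}\rangle)\big]_j.
$$

This function depends on $\theta$ only through the record. We will show that, with positive probability,

$$
|\hat q_s(\alpha)-s_\theta(\alpha)^2|\le CJs\varepsilon
\quad\text{for all }i,\ s,\ \text{and }\|\alpha\|\le1\text{ with }s_\theta(\alpha)\le s.\tag{9}
$$

**Step 3: the bias.** For $\alpha,\beta$ in the unit ball, put

$$
D^j_{\beta,\alpha}(v)=\psi_j\big(\langle\beta,v\rangle+\langle\alpha,v^{(j)}-v\rangle\big)
-\psi_{j-1}\big(\langle\beta,v\rangle+\langle\alpha,v^{(j-1)}-v\rangle\big).
$$

When $\beta$ is the projection of $\alpha$ onto $V$, this is the expression clipped in $\hat q_s(\alpha)$, and $s_\theta(\beta)=s_\theta(\alpha)$.

By (8), $|D^j_{\beta,\alpha}(v)|\le8\eta_j|\langle\beta,v\rangle|$. Hence, whenever $s_\theta(\beta)\le s$,

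$$
\mathbb E_\pi(D^j_{\beta,\alpha})^2\le64\eta_j^2s^2.\tag{10}
$$

Without clipping, the expectation of $\hat q_s(\alpha)$ telescopes to $\mathbb E_\pi\psi_J(\langle\alpha,v^{(J)}\rangle)$. By (8), this is within $4s\varepsilon$ of $s_\theta(\alpha)^2$. Since $|D-[D]_j|\le D^2/b_j$, (10) shows that clipping changes the expectation at each level by at most $64s\varepsilon$. The total bias is at most $68Js\varepsilon$.

**Step 4: the fluctuation.** Fix $j$, $s$, a sign, and a point

$$
\beta\in\mathcal B_s:=\{\beta\in V:\|\beta\|\le1,\ s_\theta(\beta)\le s\}.
$$

Let

$$
Y=\sup_{\|\alpha\|\le1}\pm(\hat{\mathbb E}_j-\mathbb E_\pi)[D^j_{\beta,\alpha}]_j.
$$

Symmetrize, remove the clipping by (T1), and separate the two terms of $D^j_{\beta,\alpha}$. By (8), the term with index $j'\in\{j-1,j\}$ is $2|\langle\beta,v\rangle|$-Lipschitz in $\langle\alpha,v^{(j')}-v\rangle$. Write $v[k]$ for the $k$-th sampled atom. A second application of (T1) gives

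$$
\mathbb EY\le\frac4{m_j}\sum_{j'=j-1}^{j}\mathbb E\Big\|\sum_{k=1}^{m_j}\xi_k|\langle\beta,v[k]\rangle|\,(v[k]^{(j')}-v[k])\Big\|
\le\frac{12\eta_js}{\sqrt{m_j}}.
$$

We have $\ell/m_j=\varepsilon^2/\eta_j^2$. By (T3) and (10), with probability at least $1-e^{-\ell}$,

$$
Y\le C\big(\eta_js\sqrt{\ell/m_j}+b_j\ell/m_j\big)\le Cs\varepsilon.
$$

Take an $\varepsilon^2$-net inside $\mathcal B_s$ with at most $(3/\varepsilon^2)^{r+1}$ points. This is the only place where the rank is used. By (8), $D^j_{\beta,\alpha}(v)$ is 4-Lipschitz in $\beta$. Passing from the net to all of $\mathcal B_s$ therefore costs at most $8\varepsilon^2\le8s\varepsilon$.

Over all signs, samples, levels, scales and net points, the failure probability is at most

$$
2NJ(J+1)(3\cdot4^J)^{r+1}e^{-\ell}.
$$

This is less than one if the constant in $\ell$ is large enough. Summing over the levels and adding the bias proves (9).

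**Step 5: the cover.** Assign to each $\theta$ a record satisfying (9). Suppose $\theta$ and $\theta'$ receive the same record. Fix $i$ and a unit vector $\alpha$, and let $a=\max\{s_\theta(\alpha),s_{\theta'}(\alpha)\}$.

If $a\le\varepsilon$, the two values differ by at most $\varepsilon$. Otherwise choose a scale $s\in[a,2a]$. By (9),

$$
|s_\theta(\alpha)-s_{\theta'}(\alpha)|\le\frac{|s_\theta(\alpha)^2-s_{\theta'}(\alpha)^2|}a\le CJ\varepsilon.
$$

Thus $\max_id_{Z_i}(\theta,\theta')\le CFJ\varepsilon$. Choosing one parameter for each assigned record proves (3).

**Step 6: chaining.** Use these covers for $J=1,\dots,J_*=\lceil\log_2N\rceil$. For $J=0$ use a single parameter, noting that the family has diameter at most $\bar F$.

A link between levels $J-1$ and $J$ changes the vector $(a_i(\theta))_i$ by at most $CFJ2^{-J}\sqrt N$ in Euclidean norm. The logarithm of the number of such links is at most $C4^Jr\log^3N$. By Massart's bound, level $J$ contributes at most $CFJ\sqrt{rN}\log^{3/2}N$.

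The remainder after level $J_*$ is at most $CFNJ_*2^{-J_*}\le CF\log N$. Summing these contributions proves (4). ∎

### B.2 Proof of Theorem 1

Put $\bar{\mathcal R}(\theta)=\mathbb E_{\mathcal T,Z}\,g_\theta(Z)$. We bound $|\mathcal R-\bar{\mathcal R}|$ and $|\bar{\mathcal R}-\hat{\mathcal R}|$ separately. The first is deterministic, so it needs no union bound over parameters or tasks.

**Within-task term.** Fix $\theta$ and $\mathcal T$. Let $P$ and $\hat P$ denote the population and sample averages on this task, and write $f=\phi^\top h$. The loss is 4-Lipschitz in $f\in[-1,1]$. Symmetrization and (T1), applied over the heads allowed by (2), give

$$
\mathbb E\sup_\phi\pm(P-\hat P)(f-y)^2
\le\frac{8\sqrt\gamma}K\,\mathbb E\Big\|\sum_j\xi_j\Sigma_{\mathcal T}^{\dagger/2}h(x_j)\Big\|
\le8\sqrt{\frac{\gamma r}K}.
$$

Averaging over tasks gives $|\mathcal R-\bar{\mathcal R}|\le8\sqrt{\gamma r/K}$.

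For the empirical constraint we use an offset bound. Let $u$ range over a bounded subset of a $k$-dimensional space of functions. Let $L(u,y)$ be 4-Lipschitz in $u$ on the relevant range. For $\kappa>0$, a ghost sample and (T1) give

$$
\mathbb E\sup_u\big[\pm(P-\hat P)L(u,y)-\kappa(P+\hat P)u^2\big]
\le\frac2K\,\mathbb E\sup_u\sum_j(4\xi_ju_j-\kappa u_j^2)\le\frac{8k}{\kappa K}.\tag{11}
$$

For the last step, the supremum is at most $4\|\Pi\xi\|^2/\kappa$, where $\Pi$ is a projection of rank at most $k$.

Let $\Gamma=\mathbb E_{\mathcal T,Z}(P+\hat P)f^2$ for the adapted head. Apply (11) with $u=f$ and optimize $\kappa$. The choices $L=(f-y)^2$ and $L=f^2$ give, respectively,

$$
|\mathcal R-\bar{\mathcal R}|\le\sqrt{32\Gamma r/K},\qquad\Gamma\le2\gamma+\sqrt{32\Gamma r/K}.
$$

The second inequality implies $\sqrt\Gamma\le\sqrt{2\gamma}+\sqrt{32r/K}$. Hence $|\mathcal R-\bar{\mathcal R}|\le8\sqrt{\gamma r/K}+32r/K$.

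**Cross-task term.** The variables $g_\theta(Z_i)$ are independent and lie in $[0,4]$. Hoeffding's inequality proves (a).

Symmetrization and bounded differences, applied to each sign, give with probability at least $1-\delta$

$$
\sup_{\theta\in\Theta}|\hat{\mathcal R}-\bar{\mathcal R}|\le\frac2n\,\mathbb E\sup_{\theta\in\Theta}\sum_i\xi_ig_\theta(Z_i)+3\sqrt{\frac{\log(2/\delta)}n}.\tag{12}
$$

Part (b) follows from (4), applied conditionally on the samples.

For (c), bound the operator norm in (7) by the Frobenius norm and apply (T2). The expectation in (12) is then at most $C(1+\tau)^2(A_1/\sqrt K+A_2/K)$, where

$$
A_1=\mathbb E\sup_\theta\sum_{i,j}\xi_{ij}\,\phi_0^\top h(x_{ij}),\qquad
A_2=\mathbb E\sup_\theta\sum_{i,j,j'}\xi_{ijj'}\,h(x_{ij})^\top h(x_{ij'}).
$$

Regard each point in $A_1$ as a sample of size one, and each pair in $A_2$ as a sample of size two. These samples have rank at most two. By (6), the summands are 6-Lipschitz in the corresponding distances. Lemma 2 gives

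$$
A_1/\sqrt K+A_2/K\le CF\sqrt n\log^{7/2}(nK).
$$

If $\sigma$ is positively homogeneous, normalize each row of $W$, and use $\sum_k|\phi_{0k}|\|w_k\|\le F$ and $\sum_k\|w_k\|^2\le F^2$. By (T1) and (T2),

$$
A_1\le F\,\mathbb E\sup_{\|w\|\le1}\Big|\sum_{i,j}\xi_{ij}\sigma(w^\top x_{ij})\Big|\le2F\sqrt{nK},
$$

$$
A_2\le F^2\,\mathbb E\sup_{\|w\|\le1}\sum_{i,j,j'}\xi_{ijj'}\sigma(w^\top x_{ij})\sigma(w^\top x_{ij'})\le CF^2K\sqrt n.
$$

This proves both forms of (c). ∎

### B.3 Proof of Corollary 1

Apply (11) with $u=f-y$, $L=u^2$, $k=r+1$ and $\kappa=1/3$. Rearranging gives

$$
\mathcal R\le2\bar{\mathcal R}+36(r+1)/K\le2\bar{\mathcal R}+72r/K.
$$

By Lemmas 1 and 2, the class $\{\sqrt{g_\theta}:\theta\in\Theta\}$ has $\mathfrak R_n\le CF\sqrt{r/n}\log^{7/2}n$. The absolute value in $\mathfrak R_n$ costs only a factor of two and an additive $n^{-1/2}$, by subtracting one fixed member of the class. Now use (T5) to bound $\bar{\mathcal R}$. ∎

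## Appendix C. Detailed Proof of the Lower Bounds

### C.1 Proof of Theorem 2(a)

Use a single task, with $x$ uniform on $e_1,\dots,e_r$ and $y$ an independent uniform sign. Let $W=\sqrt{\gamma r}\,I$ and $S_k=\sum_{j:x_j=e_k}y_j$. The inner loop returns $\phi_k=\operatorname{sign}(S_k)/\sqrt r$, with $\operatorname{sign}(0)=1$. Then (2) holds, and

$$
\mathcal R-\mathbb E\hat{\mathcal R}=2\sqrt\gamma\,r\,\mathbb E|S_1|/K.
$$

Since $K\ge r$, we have $\mathbb ES_1^2=K/r$ and $\mathbb ES_1^4\le4(K/r)^2$. Hölder's inequality gives $\mathbb E|S_1|\ge\frac12\sqrt{K/r}$, which proves the claim. ∎

### C.2 Proof of Theorem 2(b)

Set

$$
p=r-1,\qquad N=\lfloor p/8\rfloor,\qquad M=\lceil4n/N\rceil,\qquad\rho=\frac F{2\sqrt M}.
$$

The hypotheses give $\rho\le1/p$, $\rho^2\le\gamma$ and $\rho\ge cF\sqrt{r/n}$. A Hamming ball of radius $p/4$ has at most $2^pe^{-p/8}$ points. Greedy selection therefore gives a code $\{0,1\}^N\to\{0,1\}^p$ with minimum distance at least $p/4$.

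**Tasks.** The task index $\omega=(i,j)$ is uniform on $[M]\times[N]$. All labels equal one. Inputs have the form $(z,e_\omega,1)/\sqrt3$, where $z\in\mathbb R^p\oplus\mathbb R^M$.

With probability $1/2$, $z$ is the $i$-th basis vector of $\mathbb R^M$, called the *probe*. Otherwise it is a uniformly chosen basis vector of $\mathbb R^p$, called an *anchor*.

**Layers.** For $S\subseteq[M]\times[N]$, let column $i$ of $A_S$ encode the bits $(\mathbf 1[(i,j)\in S])_j$. Define $\theta_S$ as follows. Its first $p$ neurons have weights

$$
\big[\,I/(2\sqrt p),\ \ \rho A_S/\sqrt p\,\big]
$$

on the $z$ block. Its last neuron has weight $1/2$ on the constant coordinate. All other weights vanish, and $\phi_0=e_{p+1}$.

Then $\|W\|_F^2\le(F^2+2)/4\le F^2$. The features have norm at most one and rank at most $r$. Also, $\phi_0^\top h=c_0:=1/(2\sqrt3)$ at every input.

**Separation.** Call a sample *balanced* if the probe has frequency at least $1/4$ and every anchor has frequency at least $1/(4p)$. By Chernoff's bound, this has probability at least $3/4$.

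Let $Z$ be a balanced sample of task $\omega=(i,j)$, and suppose $S$ and $S'$ disagree at $\omega$. Write $a\ne a'$ for their $i$-th codewords and $u=d_Z(\theta_S,\theta_{S'})$. Take $\phi=(a-a')/\|a-a'\|$, with last coordinate zero.

Some head for $\theta_{S'}$ matches the corresponding point of $E_{\theta_S}(Z)$ to within $u$. Its last coordinate has absolute value at most $u$. Setting that coordinate to zero gives a head $\phi'$ whose prediction vector is within $2u$ of that of $\phi$.

The anchors and the probe give, respectively,

$$
\|\phi-\phi'\|\le14pu,\qquad\frac\rho{\sqrt p}\,|a^\top\phi-a'^\top\phi'|\le7u.
$$

On the other hand,

$$
a^\top\phi-a'^\top\phi'=\|a-a'\|+a'^\top(\phi-\phi')\ge\sqrt p\,(1/2-14pu).
$$

Since $\rho p\le1$, we conclude that $u\ge\varepsilon:=\rho/42$.

**Inner loop.** Read $\omega$ from the inputs and return $\beta\phi_0$, where

$$
\beta=\max_{S\ni\omega}\big(\varepsilon-d_Z(\theta,\theta_S)\big)_+.
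$$

The coefficient $\beta$ is 1-Lipschitz with respect to $d_Z$. By (6), the prediction vector is 4-Lipschitz, so the loop is 16-stable. Since $\beta^2\le\gamma$, every $\theta_S$ belongs to $\Theta$.

Now let $S$ be the set of training tasks. Every training loss equals $(1-c_0\varepsilon)^2$, and no test loss is smaller. With probability at least $1/2$, a fresh task lies outside $S$ and has a balanced sample. In that case $\beta=0$ and the test loss is one. Therefore

$$
\mathcal R(\theta_S)-\hat{\mathcal R}(\theta_S)\ge c_0\varepsilon/2\ge cF\sqrt{r/n}.\qquad∎
$$

### C.3 Proof of Theorem 2(c)

Let the tasks be the point masses at $(e_\omega,1)$, with $\omega$ uniform on $[2n]$. Let $S$ be the set of training tasks. Use one neuron $w=F\mathbf 1_S/\sqrt n$ and $\phi_0=1/2$.

Each gradient step increases the head by an amount in $[0,\mu]$. The head therefore stays in $[1/2,1]$, and (2) holds. All tasks in $S$ have the same training and test loss, which is at most $(1-F/(2\sqrt n))^2$. The other tasks have loss one and total probability at least $1/2$. The gap is thus at least $F/(4\sqrt n)$. ∎

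In the same environment, $W=\operatorname{diag}(\mathbf 1_S)$ has spectral norm one and per-task rank at most one. Least squares with $\gamma=1$ then has $\hat{\mathcal R}=0$ and $\mathcal R\ge1/2$. So a spectral norm bound does not suffice.

### C.4 Proof of Theorem 2(d)

Let $k$ be the largest integer with $2^{260k}\le r$. Set

$$
m=258k,\qquad q=4^k,\qquad p=2^mq\le r,\qquad
\ell=\sum_{j\le k}\binom mj,\qquad N=\binom m{2k+1}.
$$

We have $\ell\le2\binom mk$, $N\ge2\binom m{2k}$, and $\binom m{2k}/\binom mk\ge((m-2k)/(2k))^k=128^k$. Hence

$$
\frac N{q^3\ell}\ge2^k\ge\frac12r^{1/260}.\tag{13}
$$

**A parity identity.** Let $b_I$ be bits indexed by the $N$ subsets $I\subseteq[m]$ of size $2k+1$. On $\mathbb F_2^m$, define $P(z)=\sum_Ib_I\prod_{i\in I}z_i$. For every $z$,

$$
\sum_{T\subseteq I}P(z+\mathbf 1_T)=b_I\quad\text{in }\mathbb F_2.
$$

Indeed, the monomial of $I$ equals one at exactly one point of this subcube, and every other monomial omits a variable of $I$. Put

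$$
\nu_I(z)=\#\{T\subseteq I:|T|\le k,\ P(z+\mathbf 1_T)=1\}\in\{0,\dots,q\}.
$$

For each $T\subseteq I$, exactly one of $T$ and $I\setminus T$ has size at most $k$. Thus

$$
\nu_I(z)+\nu_I(z+\mathbf 1_I)\equiv b_I\pmod 2.\tag{14}
$$

**Encoding a bit as a distance.** Index $p$ neurons by $(z,a)\in\mathbb F_2^m\times\{0,\dots,q-1\}$. Let row $(z,a)$ of the real matrix $A_b$ be

$$
\big((P(z+\mathbf 1_T))_{|T|\le k},\ -a/\sqrt q\big),
$$

multiplied by $1/2$ when $a=0$. Let $\chi_I=((\mathbf 1[T\subseteq I])_{|T|\le k},\sqrt q)$. Then $\|A_b\|_F^2\le2p\ell$ and $\|\chi_I\|^2=2q$.

The vector $v=\sigma(A_b\chi_I)$ satisfies

$$
\sum_{a=0}^{q-1}(-1)^av_{z,a}=\Big\lceil\frac{\nu_I(z)}2\Big\rceil-\frac{\nu_I(z)}2=\frac{\nu_I(z)\bmod2}2.\tag{15}
$$

Form a graph on the neurons by joining $(z,a)$ to $(z,a+1)$, and $(z,0)$ to $(z+\mathbf 1_I,0)$. This graph depends only on $I$. It consists of $2^{m-1}$ disjoint paths, each with $2q$ vertices.

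Let $V_I$ be the span of $e_u+e_{u'}$ over its edges $uu'$. The orthogonal complement of $V_I$ is spanned by one alternating sign vector on each path. By (14) and (15), the inner product of $v$ with each such vector has absolute value $b_I/2$. Therefore

$$
\operatorname{dist}(v,V_I)^2=\frac{b_I\,p}{16q^2}.\tag{16}
$$

**Layers and tasks.** Let $M=\lceil4n/N\rceil\le5n/N$. For bit arrays $b^1,\dots,b^M$, put $\phi_0=0$ and

$$
W=\Big[\frac{I_p}{\sqrt{2p}},\ \frac{A_{b^1}}{2\sqrt{p\ell M}},\ \dots,\ \frac{A_{b^M}}{2\sqrt{p\ell M}}\Big].
$$

Then $\|W\|_F\le1$ and the width is at most $r$, so $\theta\in\Theta$.

The task index $(i,I)$ is uniform over its $MN$ values. With probability $1/2$, an example is the probe $\chi_I/\sqrt{2q}$, placed in the block of $A_{b^i}$, with label one. Otherwise it is an anchor $(e_u+e_{u'})/\sqrt2$, placed in the identity block, with label zero. Here $uu'$ is a uniformly chosen edge of the graph of $I$.

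The anchor features are $(e_u+e_{u'})/(2\sqrt p)$. Decompose the probe feature as $h_*=h^\parallel+h^\perp$ with respect to $V_I$. The norm of its block and (16) give

$$
\|h_*\|^2\le\frac1{2M},\qquad\|h^\perp\|=b^i_I\,\varepsilon,\qquad\varepsilon^2:=\frac1{128q^3\ell M}.
$$

Set $b^i_I=1$ exactly on the training tasks.

**Training risk.** On a training task, the unit head $h^\perp/\varepsilon$ predicts $\varepsilon$ at the probe and zero at every anchor. It is feasible because $\varepsilon^2\le1/M\le r/n\le\gamma$. Our choice of $W$ depends only on the task indices. Taking the expectation over the samples gives

$$
\mathbb E\hat{\mathcal R}\le\tfrac12(1-\varepsilon)^2\le\tfrac12-\tfrac34\varepsilon.
$$

**Test risk.** Fix a task and any $\|\phi\|\le1$. Let $\zeta^2$ be the mean squared prediction over the anchors.

Write $h^\parallel=\sum_{uu'}\lambda_{uu'}(e_u+e_{u'})$. Solving successively along each path shows that $|\lambda_{uu'}|\le\|h^\parallel\|_1\le\sqrt p\,\|h_*\|$. There are at most $p$ edges, so $|\phi^\top h^\parallel|\le2p^2\|h_*\|\zeta$. The test loss therefore satisfies

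$$
\tfrac12(1-\phi^\top h_*)^2+\tfrac12\zeta^2
\ge\tfrac12-b^i_I\varepsilon-2p^2\|h_*\|\zeta+\tfrac12\zeta^2
\ge\tfrac12-b^i_I\varepsilon-\frac{p^4}M.
$$

At most a quarter of all tasks are training tasks. Hence $\mathcal R\ge\frac12-\varepsilon/4-p^4/M$.

Finally, $q,\ell,N\le p$ and $n\ge p^{14}$ give $M\ge p^{13}\ge2048p^8q^3\ell$. This implies $p^4/M\le\varepsilon/4$. Combining the two risk bounds with (13),

$$
\mathrm{Gap}\ge\frac\varepsilon4\ge\frac14\sqrt{\frac N{640q^3\ell\,n}}\ge\frac{r^{1/520}}{150\sqrt n}.\qquad∎
$$
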